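# Sharp task-aware privacy certificates for log-concave exponential mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A private mechanism is often run in high dimension although only a projection of its output is published. For Gaussian outputs, a kernel Stein discrepancy with a task-aware kernel gives the privacy of the projection exactly. For other outputs, even the score of the projected law is usually intractable. Here we construct an explicit one-parameter family of task-aware kernels for all exponential mechanisms whose potentials have Hessians between two public matrices. Each kernel certifies Gaussian differential privacy of the projection, and hence Rényi privacy of every order, from the score difference of the full outputs. For every task subspace and every ellipsoid of score differences, the family yields the exact worst-case privacy parameter. The worst case need not be Gaussian. The main tool is a new inequality: under a log-concave law, a function that is Lipschitz with respect to the Bregman divergence of the potential is dominated by a Gaussian in convex order.

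## 1 Introduction

A model fitted to sensitive records may have many parameters, of which an analyst needs only a few. Withholding the others should make the release safer, and one would like to know by how much. Differential privacy (Dwork, 2006) measures safety by comparing the output laws on neighbouring datasets. Rényi differential privacy (RDP; Mironov, 2017) makes this comparison through Rényi divergences. Gaussian differential privacy (GDP; Dong et al., 2022) bounds the power of every test between the two laws, and so controls all Rényi orders and all $(\varepsilon,\delta)$ guarantees at once.

Building on subspace differential privacy (Gao et al., 2022), Wirth, Trauthwein and Reinert (2026) define *task-aware* privacy as the privacy of the projection of the output onto a public subspace. They propose to certify it by a kernel Stein discrepancy (KSD) whose kernel keeps the directions that matter for the task. For Gaussian laws with a common known covariance they find such a kernel, and it is exact (their Theorem 5.3). For other exponential families their certificate bounds the divergence of the *full* outputs, under Poincaré and coercivity assumptions (their Proposition 5.6). It therefore cannot record any gain from withholding part of the output.

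The same holds for the known guarantees for log-concave instances of the exponential mechanism (McSherry and Talwar, 2007). Improving on Minami et al. (2016), Gopi et al. (2022) proved the sharp GDP bound for a strongly convex potential with a Lipschitz perturbation, and Gopi et al. (2023) extended it to all norms; see also Bok et al. (2024) and Zhou and Liu (2026). These results reach a projection only through post-processing, which ignores the subspace. Cui et al. (2024) do control marginals by score differences, but in Wasserstein distance and under a locality assumption, which does not give a privacy guarantee.

Here we obtain sharp task-aware certificates for all strongly log-concave and log-smooth mechanisms. We

1. prove a Gaussian comparison inequality in which the Bregman divergence of the potential replaces the squared norm (Theorem 3.1);
2. construct task-aware kernels that certify GDP of any linear release (Theorem 4.1);
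3. show that these kernels give the exact worst-case parameter for every ellipsoid of score differences (Theorem 4.5);
4. show that Gaussian mechanisms are the worst case when the two Hessian bounds are proportional, but not in general (Proposition 4.6).

The certificates need no normalising constant and no sampling, and they carry no factor depending on the dimension. They are optimal over the class of mechanisms; a particular member of the class may be more private.

## 2 Preliminaries

**Notation and definitions.** Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$, and put $\mathcal I(p)=\varphi(\Phi^{-1}(p))$. For probability measures $P,Q$, let $\operatorname{gdp}(P,Q)$ be the smallest $\mu\ge0$ such that
$$\mathbb E_Qf\le\Phi\big(\Phi^{-1}(\mathbb E_Pf)+\mu\big)\quad\text{for all measurable }f\text{ with values in }[0,1].$$
This quantity is symmetric in $P,Q$ and lower semicontinuous in total variation. A mechanism is $\mu$-GDP if its output laws on neighbouring datasets satisfy $\operatorname{gdp}\le\mu$. By Dong et al. (2022), $\operatorname{gdp}(P,Q)\le\mu$ implies that the Rényi divergences satisfy
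$$D_\alpha(Q\|P)\le\alpha\mu^2/2\quad\text{for all }\alpha>1.\tag{1}$$
The Bregman divergence of a differentiable convex function $F$ is
$$\mathcal B_F(u',u)=F(u')-F(u)-\nabla F(u)\cdot(u'-u).$$

The *task subspace* $\mathbb S\subseteq\mathbb R^d$ has dimension $r\ge1$ and orthonormal basis $U\in\mathbb R^{d\times r}$. If $X\sim P$, we write $P^{\mathbb S}$ for the law of the release $U^\top X$.

**The mechanisms.** Fix public matrices $0\prec\Sigma_-\prec\Sigma_+$ and put
$$A=\Sigma_+^{-1},\qquad B=\Sigma_-^{-1},\qquad W=\Sigma_+-\Sigma_-.$$
Let $\mathcal V$ be the class of $V:\mathbb R^d\to\mathbb R$ for which $V-\frac12x^\top Ax$ and $\frac12x^\top Bx-V$ are convex. For smooth $V$ this means $A\preceq\nabla^2V\preceq B$. Let $\mathcal P$ be the class of laws with density proportional to $e^{-V}$, $V\in\mathcal V$. The score of such a law is $s_P=-\nabla V$. The Gaussian members of $\mathcal P$ are those with covariance between $\Sigma_-$ and $\Sigma_+$.

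**The escort KSD.** The escort $Q_{\alpha|P}$ has density proportional to $q^\alpha p^{1-\alpha}$. If the score difference $s_Q-s_P$ is a constant vector $\delta$ and the kernel is a constant matrix $K\succeq0$, the Langevin KSD satisfies
$$\operatorname{KSD}_K(P,Q_{\alpha|P})^2=\alpha^2\,\delta^\top K\delta.\tag{2}$$
Up to a scalar kernel factor, the task-aware kernel of Wirth et al. (2026) is
$$K^\Sigma=\Sigma U(U^\top\Sigma U)^{-1}U^\top\Sigma.\tag{3}$$
For Gaussian $P,Q$ with common covariance $\Sigma$, one has $\operatorname{gdp}(P^{\mathbb S},Q^{\mathbb S})^2=\delta^\top K^\Sigma\delta$.

## 3 Bregman divergence and Gaussian differential privacy

After projection, the Lipschitz constant of the privacy loss and the curvature of the potential vary together. Bounding them separately loses the sharp constant. The next theorem compares them directly. The proofs for this section are in Appendix A.

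**Theorem 3.1 (Gaussian comparison).** *Let $\Omega\subseteq\mathbb R^r$ be open and convex. Let $P$ be a probability measure on $\Omega$ with density $e^{-F}$, where $F\in C^2(\Omega)$ is convex. Suppose that $G:\Omega\to\mathbb R$ satisfies*
$$\big(G(u')-G(u)\big)^2\le2\mu^2\,\mathcal B_F(u',u)\quad\text{for all }u,u'\in\Omega.\tag{4}$$
*Then, for every measurable $f:\Omega\to[0,1]$,*
$$|\operatorname{Cov}_P(G,f)|\le\mu\,\mathcal I(\mathbb E_Pf).$$

By the quantile description of the convex order, the conclusion says that $G-\mathbb E_PG$ is dominated by $\mu Z$ in that order.

**Corollary 3.2.** *Let $P_0,P_1$ be probability measures with densities proportional to $e^{-F_0},e^{-F_1}$, where $F_0,F_1\in C^2(\Omega)$ are convex. If $G=F_0-F_1$ satisfies (4) for both $F=F_0$ and $F=F_1$, then $\operatorname{gdp}(P_0,P_1)\le\mu$.*

If the $F_i$ are $m$-strongly convex and $G$ is $L$-Lipschitz in the same norm, then (4) holds with $\mu=L/\sqrt m$. This recovers, for $C^2$ potentials, the theorems of Gopi et al. (2022, 2023). But no norm is needed. For example, let $\Omega$ lie in the positive orthant and let $F_i-m\sum_ju_j\log u_j$ be convex. Then $\mathcal B_{F_i}(u',u)\ge m\|\sqrt{u'}-\sqrt u\|^2$, so a perturbation that is $L$-Lipschitz in this Hellinger distance gives $\mu=L/\sqrt{2m}$.

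**Remark 3.3 (Earlier inequalities).** For linear functions of a strongly log-concave vector, domination in convex order is due to Hargé (2004). The transport inequality with Bregman cost (Bobkov and Ledoux, 2000; Cordero-Erausquin, 2017) shows that (4) makes $G$ sub-Gaussian. That suffices for Rényi bounds. It does not give GDP with the same $\mu$, since (1) cannot be reversed; see Chen et al. (2026) on this conversion.

**Remark 3.4 (Two points are needed).** The infinitesimal form $\nabla G\nabla G^\top\preceq\mu^2\nabla^2F$ of (4) is not enough. It holds with $\mu=1$ for $F(u)=u-\log u$ and $G(u)=\log u$ on $(0,\infty)$, yet this $G$ has an exponential lower tail.

## 4 Task-aware kernels as privacy certificates

We now apply Theorem 3.1 to the law of the release. The proofs for this section are in Appendix B.

### 4.1 Kernel design

For $\lambda\in(0,1]$ put
$$C_\lambda=\Sigma_-+\frac{1-\lambda}{2}\,W,\qquad L_\lambda=\Sigma_--\frac{(1-\lambda)^2}{4\lambda}\,W.$$
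Call $\lambda$ *admissible* if $U^\top L_\lambda U\succ0$. The value $\lambda=1$ is always admissible. For admissible $\lambda$ define the kernel
$$K_\lambda=\lambda W+C_\lambda U\,(U^\top L_\lambda U)^{-1}U^\top C_\lambda.\tag{5}$$

**Theorem 4.1 (Task-aware certificate).** *Let $P,Q\in\mathcal P$ and let $\lambda$ be admissible. Then*
$$\operatorname{gdp}(P^{\mathbb S},Q^{\mathbb S})^2\le\sup_{x\in\mathbb R^d}\ \big(s_Q(x)-s_P(x)\big)^\top K_\lambda\big(s_Q(x)-s_P(x)\big).$$

Combining this with (1) and (2) extends the Gaussian KSD certificate to the whole class.

**Corollary 4.2 (Escort KSD).** *Let $P,Q\in\mathcal P$ belong to one natural exponential family with sufficient statistic $T(x)=x$. Then, for every $\alpha>1$ and every admissible $\lambda$,*
$$D_\alpha(Q^{\mathbb S}\|P^{\mathbb S})\le\frac1{2\alpha}\operatorname{KSD}_{K_\lambda}(P,Q_{\alpha|P})^2.$$

The link between Theorems 3.1 and 4.1 is the following estimate. It bounds how far the whole output must move when the released value changes.

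**Proposition 4.3 (Conditional transport).** *Let $P\in\mathcal P$ have a smooth potential, let $e^{-F}$ be the density of $P^{\mathbb S}$, and let $\lambda$ be admissible. For all $u,u'\in\mathbb R^r$ there is a coupling $(X,X')$ of the conditional laws of $P$ given $U^\top x=u$ and given $U^\top x=u'$ such that*
$$\mathbb E\big[(X'-X)^\top K_\lambda^{-1}(X'-X)\big]\le2\,\mathcal B_F(u',u).$$

**Remark 4.4 (Kernel choice).** As $\Sigma_-$ and $\Sigma_+$ tend to a common $\Sigma$, every $K_\lambda$ tends to the Gaussian kernel (3). We have $K_1=W+K^{\Sigma_-}\preceq\Sigma_+$, and the kernel $\Sigma_+$ is what Gopi et al. (2022) and post-processing give. Unlike (3), $K_\lambda$ has full rank. When the Hessian is only known to lie in an interval, a change in any direction can reach the release.

### 4.2 Optimality of the kernel family

Let $\Gamma\succeq0$ be nonzero and let $\Delta=\{\Gamma^{1/2}e:\|e\|\le1\}$, a possibly degenerate ellipsoid. Let $\mathcal P_\Delta$ be the set of pairs $(P,Q)\in\mathcal P^2$ with $s_Q(x)-s_P(x)\in\Delta$ for all $x$. The best parameter that Theorem 4.1 certifies for this set is given by
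$$\mu_*^2=\inf_{\lambda\text{ admissible}}\big\|\Gamma^{1/2}K_\lambda\Gamma^{1/2}\big\|_{\rm op}.$$

**Theorem 4.5 (Exact worst case).** *For all $\Sigma_\pm$, $\mathbb S$ and $\Gamma$,*
$$\sup_{(P,Q)\in\mathcal P_\Delta}\operatorname{gdp}(P^{\mathbb S},Q^{\mathbb S})^2=\sup_{(P,Q)\in\mathcal P_\Delta}\ \sup_{\alpha>1}\ \frac2\alpha D_\alpha(Q^{\mathbb S}\|P^{\mathbb S})=\mu_*^2.$$
*Both suprema are unchanged if only constant score differences are allowed.*

Thus no method that uses only $\Sigma_\pm$, $\mathbb S$ and $\Delta$ can certify a smaller parameter.

### 4.3 The Gaussian mechanism as a worst case

One might expect to find $\mu_*$ by maximising the Gaussian formula over the class. Put
$$\mu_{\rm G}^2=\max\{\delta^\top K^\Sigma\delta:\ \Sigma_-\preceq\Sigma\preceq\Sigma_+,\ \delta\in\Delta\}.$$

**Proposition 4.6.**

*(a) If $\Sigma_+$ is a multiple of $\Sigma_-$, then $\mu_{\rm G}=\mu_*$.*

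*(b) Let $\Gamma=\delta\delta^\top$ and $v_\delta=U(U^\top\Sigma_-U)^{-1}U^\top\Sigma_-\delta$. Then $\mu_{\rm G}<\mu_*$ if and only if $\delta^\top W(v_\delta-\delta)>0$. In that case $\mu_*^2=\delta^\top K_1\delta$.*

When $\mu_{\rm G}=\mu_*$, one Gaussian pair is the worst case at every Rényi order and at every point of the $(\varepsilon,\delta)$ curve.

**Example 4.7.** Take $d=2$, $\mathbb S=\operatorname{span}(e_1)$, and $\Gamma=\delta\delta^\top$ with $\delta=(1,1)^\top$. Let $\Sigma_-=I_2$ and $W=\omega\omega^\top+\eta I_2$, where $\omega=(n,1-n)^\top$ and $0<\eta<n-1$. Then $\delta^\top W(v_\delta-\delta)=n-1-\eta>0$, so $\mu_*^2=2+2\eta$. As $\eta\to0$,
$$\mu_{\rm G}^2\to\max_{0\le\theta\le1}\frac{(1+\theta n)^2}{1+\theta n^2}=\frac{(1+n)^2}{1+n^2}.$$
For large $n$, the Gaussian formula therefore understates $\mu_*^2$ by a factor close to $2$, even after maximising over all covariances in the class.

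## 5 Illustrations

### 5.1 Separate sensitivities along and across the task

Suppose that the components of the score difference in $\mathbb S$ and $\mathbb S^\perp$ have norms at most $\Delta_\parallel$ and $\Delta_\perp$. This is the form of sensitivity bound used in the ACSIncome experiment of Wirth et al. (2026).

**Corollary 5.1.** *Let $A=mI_d$, $B=MI_d$ and $r<d$. The largest value of $\operatorname{gdp}(P^{\mathbb S},Q^{\mathbb S})^2$ over such pairs $P,Q\in\mathcal P$ is*
$$\inf_{\lambda_0<\lambda\le1}\left\{\frac{\Delta_\parallel^2}{m-\frac{(1-\lambda)^2}{4\lambda}(M-m)}+\lambda\Big(\frac1m-\frac1M\Big)\Delta_\perp^2\right\},\qquad\lambda_0=\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m}.\tag{6}$$
*In particular, if $\Delta_\parallel=0$ the sharp GDP parameter is $(m^{-1/2}-M^{-1/2})\Delta_\perp$.*

For $\Delta_\parallel=0$, post-processing gives $m^{-1/2}\Delta_\perp$. The ratio of the two parameters is unbounded as $M/m\to1$.

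### 5.2 The quartic family

Separable convex terms need not be smooth.

**Corollary 5.2.** *Let $\Sigma_\pm$ be diagonal and let $\mathbb S$ be a coordinate subspace. Theorem 4.1 remains true if the same function $\sum_i\psi_i(x_i)$, with each $\psi_i:\mathbb R\to\mathbb R$ convex, is added to the potentials of both $P$ and $Q$.*

**Example 5.3.** The coupled quartic family of Wirth et al. (2026) has densities proportional to $\exp(\eta^\top x-\frac12x^\top\Sigma x-\frac14\sum_ix_i^4)$. In their experiment $d=20$, the spectrum of $\Sigma$ lies in $[0.7,1.5]$, and $\eta$ is shifted by $d^{-1/2}(1,\dots,1)^\top$. Their certificate is $D_\alpha\le\alpha/1.4\approx0.714\,\alpha$.

If one coordinate is released, (6) at $\lambda=0.3$ gives $D_\alpha\le0.176\,\alpha$. For a unit shift supported on the withheld coordinates it gives $D_\alpha\le0.072\,\alpha$, however many coordinates are released.

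### 5.3 Rényi Pufferfish privacy

In the framework of Pierquin et al. (2024), the output law given a secret is a mixture over datasets, and is rarely an exponential family. It is, however, a marginal of the joint law of data and output. Suppose these joint laws lie in $\mathcal P$ for all priors and secrets, and let $\mathbb S$ be the output coordinates. If the right side of Theorem 4.1 is at most $\mu^2$ for all priors and protected pairs, then (1) gives $(\alpha,\alpha\mu^2/2)$-Rényi Pufferfish privacy for every $\alpha>1$.

## 6 Conclusion

We have shown that task-aware kernels exist for all strongly log-concave and log-smooth mechanisms, and that a one-parameter family of them gives the exact worst-case GDP parameter.

Three questions remain. For general non-ellipsoidal sets of score differences, Theorem 4.1 applies but we have not shown it to be sharp. When $\mu_{\rm G}<\mu_*$, we have not determined the worst case at a single fixed Rényi order. Finally, our guarantees concern exact samples, so the error of an approximate sampler must be accounted for separately.

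## A Proofs for Section 3

We show that, at any threshold, the mean overshoot and the mean undershoot of $G$ cannot both exceed their Gaussian values. A maximum principle then gives Theorem 3.1. As in Gopi et al. (2023), localisation reduces the problem to one dimension. Here the one-dimensional statement is the main work.

### A.1 Two weights

Put $N_0(y)=\mathbb P(Z>y)$, $N_1(y)=\mathbb E(Z-y)_+$ and $N_2(y)=\frac12\mathbb E(Z-y)_+^2$. Then $N_0'=-\varphi$, $N_1'=-N_0$, $N_2'=-N_1$, and
$$N_1=\varphi-yN_0,\qquad 2N_2=N_0-yN_1.\tag{7}$$
The Gaussian mean overshoot is $e(t)=N_1(t)/N_0(t)$. Fix $t\in\mathbb R$. For $y\ge t$ write $\xi=y-t$ and define
$$\rho(y)=\int_0^\infty e^{-\xi s}\,\frac{N_2(t+s)}{N_2(t)}\,ds,\qquad b(y)=\frac12\int_y^\infty\big(1-(x-t)\rho(x)\big)\varphi(x)\,dx.$$
The function $\rho$ is positive and decreasing, with bounded derivative. Since $N_2$ is strictly decreasing, $\xi\rho<1$. Hence $\rho\to0$ at infinity and $0<b\le N_0/2$. Set
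$$a_t=b(t)\varphi(t)/N_0(t)^2>0.$$

**Lemma A.1.** *For $y>t$,*
$$\int_y^\infty\rho\varphi+\xi\int_y^\infty\rho'\varphi+b'(y)+y\,b(y)=0.\tag{8}$$

*Proof.* Write $n_j=N_j(t)$, $c=n_1/n_2$ and $H=N_1-cN_2$. Then $H(t)=0$ and $H'''=(c-y)\varphi$. By (7),
$$H''+yH'-2H=-N_1.$$
Let $\chi(y)=\int_y^\infty(x-y)\rho(x)\varphi(x)\,dx$, so that $\chi''=\rho\varphi$. We claim that $\xi\chi=H$.

Three integrations by parts in the definition of $\rho$ give
$$n_2\,\xi^3\rho(y)\varphi(y)=(n_2\xi^2-n_1\xi+n_0)\varphi(y)-\varphi(t)N_0(y).$$
The right side vanishes at $y=t$. By (7) at $t$, its derivative is $n_2\xi^2(c-y)\varphi=n_2\xi^2H'''$. The function
$$\xi^3(H/\xi)''=\xi^2H''-2\xi H'+2H$$
also vanishes at $t$, and has derivative $\xi^2H'''$. Hence $(H/\xi)''=\rho\varphi=\chi''$. Both $H/\xi$ and $\chi$ vanish at infinity, so the claim follows.

Finally,
$$\int_y^\infty\rho\varphi=-\chi',\qquad\int_y^\infty\rho'\varphi=-\chi''+\chi-y\chi',\qquad2b=N_0-\chi+\xi\chi'.$$
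Substituting, twice the left side of (8) equals $-(H''+yH'-2H+N_1)=0$. ∎

### A.2 A one-sided bound

In this subsection and the next, $J$ is an open interval, $e^{-F}$ is a probability density on $J$ with $F\in C^2(J)$ convex, and $G$ satisfies (4) with $\mu=1$. Then $G$ is locally Lipschitz and $G'^2\le F''$ almost everywhere. The function $\sigma_F=(e^F)'$ is nondecreasing, because $e^F$ is convex.

A *right packet of slope $\sigma$* is a union of disjoint open subintervals of $J$, each of whose left endpoints $x$ lies in $J$ and satisfies $G(x)=0$ and $\sigma_F(x)\ge\sigma$. A *left packet of slope $\sigma$* is the mirror image: each right endpoint $x$ lies in $J$ and satisfies $G(x)=0$ and $-\sigma_F(x)\ge\sigma$.

**Lemma A.2.** *Let $E$ be a right or left packet of slope $\sigma$, with mass $q=\int_Ee^{-F}$. For every $t\in\mathbb R$,*
$$\int_E|G|e^{-F}\le q\left[e(t)+a_t\Big(\frac{tN_0(t)}{\varphi(t)}-\sigma q\Big)\right].$$

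*Proof.* By reflection we may take a right packet. Keeping finitely many intervals, shortening them on the right, and passing to the limit afterwards, we may assume that $E$ is a finite union of disjoint compact intervals.

*Step 1: gluing.* Place the intervals end to end, in their original order, starting at $0$. Stretch the $i$th by a factor $c_i$, and on its image put $\tilde F=F+\log c_i$ and $\tilde G=|G|$. This preserves the mass and the integral of $|G|$. Take $c_1=1$ and choose the other $c_i$ so that $\tilde F$ is continuous.

The derivative of $e^{\tilde F}$ at an image point equals $\sigma_F$ at the original point. Hence $\tilde F'$ can only jump upwards, and $\tilde F$ is convex and piecewise $C^2$ on a compact interval $[0,\ell]$. Also $(e^{\tilde F})'(0)\ge\sigma$.

The function $\tilde G$ is piecewise Lipschitz, vanishes at $0$, and can only jump downwards. Stretching preserves Bregman divergences within each piece. So $\tilde G'^2\le\tilde F''$ almost everywhere. Moreover, if $x$ is the left end of the piece containing $u$,
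$$\tilde G(u)^2\le2\mathcal B_{\tilde F}(x,u)\le2\mathcal B_{\tilde F}(0,u),$$
because $\mathcal B_{\tilde F}(\cdot,u)$ is convex with minimum at $u$.

*Step 2: Gaussian coordinates.* Let $T:[t,\infty)\to[0,\ell)$ be the increasing bijection with
$$e^{-\tilde F(T)}\,T'=q\,\varphi/N_0(t).$$
Put $h=\log T'$ and $\gamma=\tilde G\circ T$. Then $\tilde F(T)=y^2/2+h+\text{const}$, and so
$$\tilde F'(T)T'=y+h',\qquad\tilde F''(T)T'^2=1+h''-yh'-h'^2.$$
The function $h$ is continuous, and $h'$ can only jump upwards. Step 1 gives, almost everywhere,
$$\frac{\gamma^2}2\le h(t)-h-\frac{y^2-t^2}2+(y+h')\frac{T}{T'},\qquad\gamma'^2\le1+h''-yh',\tag{9}$$
and at the left endpoint
$$t+h'(t)\ge\sigma q\,\varphi(t)/N_0(t).\tag{10}$$
The functions $\gamma,\gamma',T$ and $\varphi/T'$ are bounded, and $h,h',h''$ grow at most polynomially. This justifies the integrations by parts below. Integrals without limits are over $(t,\infty)$.

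*Step 3: averaging (9).* We have $\varphi=\xi\rho\varphi-2b'$. Since $\gamma(t)=0$ and $\gamma$ only jumps downwards,
$$\int\gamma\varphi\le\int\xi\gamma\rho\varphi+2\int b\gamma'\le\int\rho\varphi\,\frac{\xi^2+\gamma^2}2+\int b\,(1+\gamma'^2).\tag{11}$$
Insert (9). Three terms involve $h$. The first is
$$\int\rho\varphi\,(h(t)-h)=-\int h'(y)\Big(\int_y^\infty\rho\varphi\Big)dy.$$
For the second, note that $(\varphi/T')'=-(y+h')\varphi/T'$, and that $e^z\ge1+z$ gives
$$\frac{T(y)}{T'(y)}=\int_t^ye^{h(x)-h(y)}dx\ge\xi-\int_t^y(x-t)h'(x)\,dx.$$
As $\rho'\le0$, it follows that
$$\int\rho\varphi\,(y+h')\frac T{T'}=\int\rho\varphi+\int\rho'\varphi\,\frac T{T'}\le\int\rho\varphi+\int\xi\rho'\varphi-\int\xi h'(y)\Big(\int_y^\infty\rho'\varphi\Big)dy.$$
For the third, since $h'$ only jumps upwards,
$$\int b\,(h''-yh')\le-b(t)h'(t)-\int(b'+yb)\,h'.$$
By Lemma A.1 the integrals containing $h'$ cancel. What remains of (11) is
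$$\int\gamma\varphi\le\int\rho\varphi\Big(\frac{\xi^2-y^2+t^2}2+1\Big)+\int\xi\rho'\varphi+2\int b-b(t)h'(t).$$
Here $\int\xi\rho'\varphi=\int\rho\varphi\,(y\xi-1)$, so the first two integrals add up to $\int\xi^2\rho\varphi$. Also $2\int b=\int\xi(1-\xi\rho)\varphi$. Therefore
$$\int\gamma\varphi\le N_1(t)-b(t)h'(t).$$
Since $\int_E|G|e^{-F}=\frac q{N_0(t)}\int\gamma\varphi$, the lemma follows from (10). ∎

### A.3 A two-sided bound

**Lemma A.3.** *Suppose that $P(G=0)=0$ and $P(G>0)=p=N_0(t)$ for some $t\in\mathbb R$. Put $m_+=\mathbb E[G\mid G>0]$ and $m_-=\mathbb E[-G\mid G<0]$. Then*
$$\frac{m_+-e(t)}{a_t\,p}+\frac{m_--e(-t)}{a_{-t}\,(1-p)}\le0.\tag{12}$$

*Proof.* Suppose that $\{G>0\}$ and $\{G<0\}$ are each partitioned, up to null sets, into finitely many packets. Let the $i$th packet have slope $\sigma_i$ and carry a fraction $\theta_i$ of the mass of the set it belongs to. Apply Lemma A.2 with $t$ to the positive packets and with $-t$ to the negative ones. The terms $\pm t/\varphi(t)$ cancel, and the left side of (12) is at most $-\sum_i\sigma_i\theta_i^2$. It suffices to find a partition with $\sum_i\sigma_i\theta_i^2\ge0$.

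Choose $o\in[\inf J,\sup J]$, possibly infinite, with $F'\le0$ to its left and $F'\ge0$ to its right. Consider the components of $\{G\ne0\}$. Those to the right of $o$ with left endpoint in $J$ form right packets of slope $0$. Those to the left of $o$ with right endpoint in $J$ form left packets of slope $0$. If no component remains, we are done.

Otherwise exactly one component $(x_L,x_R)$ remains, and $x_L\le o\le x_R$. Since (12) is symmetric under $(G,t)\mapsto(-G,-t)$, we may assume that $G<0$ on it. Let $\beta\le1$ be its fraction of the mass of $\{G<0\}$. Let $\theta_L$ and $\theta_R=1-\theta_L$ be the fractions of the mass of $\{G>0\}$ lying to its left and right. Put
$$\sigma_L=-\sigma_F(x_L)\ge0,\qquad\sigma_R=\sigma_F(x_R)\ge0.$$
If $x_L$ or $x_R$ is an end of $J$, the corresponding fraction is zero and that side is omitted.

The positive components on the left form a left packet of slope $\sigma_L$. Those on the right form a right packet of slope $\sigma_R$. Cut $(x_L,x_R)$ into a left piece with fraction $\beta\theta_L$ and a right piece with fraction $\beta\theta_R$. The first is a right packet of slope $-\sigma_L$, and the second is a left packet of slope $-\sigma_R$. The other negative components keep slope $0$. Then
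$$\sum_i\sigma_i\theta_i^2=(1-\beta^2)(\sigma_L\theta_L^2+\sigma_R\theta_R^2)\ge0.\qquad∎$$

### A.4 Proofs of Theorem 3.1 and Corollary 3.2

We use the Euclidean case of Klartag (2017, Theorem 1.2):

> Let $\Omega\subseteq\mathbb R^r$ be open and convex, $r\ge2$, and let $g$ satisfy $\int_\Omega(1+\|u\|)|g|<\infty$ and $\int_\Omega g=0$. Then Lebesgue measure on $\Omega$ is a mixture of measures $\nu$ with $\int g\,d\nu=0$. Almost every $\nu$ is either supported at a point, or has a density $e^{-\Psi}$ on an open interval of a line, with $\Psi$ smooth and convex.

*Proof of Theorem 3.1.* The case $\mu=0$ is trivial, so by scaling let $\mu=1$. By (4), $G$ is locally Lipschitz and $P$-integrable.

We may assume that the law of $G$ has no atoms. Indeed, for $\|\theta\|\le\eta$, Cauchy–Schwarz shows that (4) also holds for
$$F_\eta=F+\tfrac\eta2\|u\|^2+\text{const},\qquad G_\eta=(G+\theta\cdot u)/\sqrt{1+\eta}.$$
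For all but countably many $\theta$ the set $\{\nabla G=-\theta\}$ is null. For such $\theta$ the law of $G_\eta$ has no atoms, because the gradient of a locally Lipschitz function vanishes almost everywhere on each level set. The conclusion passes to the limit $\eta\to0$ by dominated convergence.

Next, Lemma A.3 holds in every dimension. For $r\ge2$, apply the decomposition to $g=(\mathbf 1_{\{G>0\}}-p)e^{-F}$. As $g$ never vanishes, the point measures carry no mass. So $P$ is a mixture of one-dimensional laws proportional to $e^{-F-\Psi}$. Almost every one gives mass $p$ to $\{G>0\}$ and mass $0$ to $\{G=0\}$. Since $\mathcal B_{F+\Psi}\ge\mathcal B_F$, each of these satisfies (12) with the same $t$. Averaging gives (12) for $P$.

Let $Y=G-\mathbb E_PG$. Its law has no atoms and is supported on an interval. So $P(Y>s(p))=p$ defines a continuous function $s$ on $(0,1)$. Put $C(p)=\mathbb E[Y\mathbf 1_{\{Y>s(p)\}}]$, so that $C'=s$ and $C(0)=C(1)=0$. The mean overshoot and undershoot of $Y-s(p)$ are
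$$m_+=\frac{C(p)}p-C'(p),\qquad m_-=\frac{C(p)}{1-p}+C'(p).$$
With $\mathcal I$ in place of $C$, the same formulas give $e(t)$ and $e(-t)$, where $p=N_0(t)$.

Suppose that $C-\mathcal I$ had a positive maximum. It would be attained at some $p\in(0,1)$, where $C'=\mathcal I'$. Then $m_+>e(t)$ and $m_->e(-t)$, contradicting (12) for $Y-s(p)$. Hence $C\le\mathcal I$.

Finally, if $\mathbb E_Pf=p\in(0,1)$, then
$$\operatorname{Cov}_P(G,f)\le\mathbb E(Y-s(p))_++p\,s(p)=C(p)\le\mathcal I(p).$$
The same applies to $-G$. For $p\in\{0,1\}$ the covariance is zero. ∎

*Proof of Corollary 3.2.* The potential $F_\tau=F_0-\tau G$, $\tau\in[0,1]$, satisfies (4), since $\mathcal B_F$ is linear in $F$. Let $P_\tau\propto e^{-F_\tau}$, and let $f$ be a test that is not almost everywhere $0$ or almost everywhere $1$. The function $p(\tau)=\mathbb E_{P_\tau}f$ is continuous on $[0,1]$. On $(0,1)$,
$$\Big|\frac d{d\tau}\Phi^{-1}(p(\tau))\Big|=\frac{|\operatorname{Cov}_{P_\tau}(G,f)|}{\mathcal I(p(\tau))}\le\mu.\tag{13}$$
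Integrating over $\tau$ gives the result. ∎

## B Proofs for Sections 4 and 5

We combine the interpolation inequalities for smooth convex functions with a quadratic multiplier, as is done for optimisation algorithms by Lessard et al. (2016) and Taylor et al. (2017). Ascolani et al. (2024) use transport maps to carry arguments from convex optimisation over to log-concave measures, in their analysis of the Gibbs sampler.

### B.1 A quadratic form

Put $R=B-A\succ0$. For $w,v\in\mathbb R^d$, with $\zeta=w-\Sigma_-v$, define
$$\mathcal E(w,v)=w^\top Aw+(v-Aw)^\top R^{-1}(v-Aw)=v^\top\Sigma_-v+\zeta^\top W^{-1}\zeta.\tag{14}$$
To see that the two expressions agree, diagonalise $A$ and $B$ simultaneously by congruence. In one dimension both equal $(ABw^2-2Avw+v^2)/(B-A)$. The form $\mathcal E$ is positive definite.

Let $V\in\mathcal V$, $w=x'-x$ and $v=\nabla V(x')-\nabla V(x)$. The function $\bar V=V-\frac12x^\top Ax$ is convex and $R$-smooth. So it satisfies the cocoercivity inequality
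$$2\mathcal B_{\bar V}(x',x)\ge(v-Aw)^\top R^{-1}(v-Aw).$$
This gives the first inequality below. Exchanging $x,x'$ and adding gives the second:
$$\mathcal E(w,v)\le2\mathcal B_V(x',x),\qquad\mathcal E(w,v)\le v\cdot w.\tag{15}$$

For $k\ge0$ put $\mathcal E_k=\mathcal E+k(\mathcal E-v\cdot w)$.

**Lemma B.1.** *Let $\lambda=1/(1+k)$. The form $\mathcal E_k$ is positive definite on $\mathbb R^d\times\mathbb S$ if and only if $\lambda$ is admissible. In that case*
$$\max_{w\in\mathbb R^d,\ v\in\mathbb S}\{2\delta\cdot w-\mathcal E_k(w,v)\}=\delta^\top K_\lambda\delta,\tag{16}$$
*and $w^\top K_\lambda^{-1}w\le\mathcal E_k(w,v)$ for all $w\in\mathbb R^d$ and $v\in\mathbb S$.*

*Proof.* By (14), $\mathcal E_k=v^\top\Sigma_-v+(1+k)\zeta^\top W^{-1}\zeta-k\,v\cdot\zeta$. Maximising $2\delta\cdot w-\mathcal E_k$ over $\zeta$ gives
$$\lambda\,\delta^\top W\delta+2\delta^\top C_\lambda v-v^\top L_\lambda v.$$
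Taking $\delta=0$ proves the first claim. Maximising over $v\in\mathbb S$ proves (16). The last claim is (16) with $\delta=K_\lambda^{-1}w$. ∎

### B.2 The certificate

*Proof of Proposition 4.3.* Let $k=1/\lambda-1$. If $r=d$, the claim follows at once from Lemma B.1 and (15), so let $r<d$.

Choose $J\in\mathbb R^{d\times(d-r)}$ with columns spanning $\mathbb S^\perp$ and $J^\top AJ=I$. Use coordinates $x=Uu+Jz$. Write $w=Uw_u+Jw_z$, $v_z=J^\top v$ and $R_z=J^\top RJ$.

*Step 1: a pointwise inequality.* For $v\in\mathbb R^d$, put $y=R_z^{-1}v_z$ and $v'=v-RJy$. Then $J^\top v'=0$, so $v'\in\mathbb S$. Expanding,
$$\mathcal E(w,v)=\mathcal E(w,v')-2y^\top J^\top Aw+y^\top R_zy,\qquad v\cdot w=v'\cdot w+y^\top J^\top Rw.$$
Hence $\mathcal E_k(w,v')\le\mathcal E_k(w,v)+v_z\cdot(Nw_z+N'w_u)$, where
$$N=2(1+k)R_z^{-1}+kI\succ0,\qquad N'=R_z^{-1}J^\top\big(2(1+k)A+kR\big)U.$$
Now take $w=x'-x$ and $v=\nabla V(x')-\nabla V(x)$. By (15), $\mathcal E_k(w,v)\le2\mathcal B_V(x',x)$. With Lemma B.1 this gives
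$$w^\top K_\lambda^{-1}w\le2\mathcal B_V(x',x)+v_z\cdot(Nw_z+N'w_u).\tag{17}$$

*Step 2: the coupling.* Normalise $V$ so that the conditional density of $z$ given $u$ is $e^{F(u)-V(u,z)}$. Let $T$ be the Brenier map from this law to the one at $u'$.

Caffarelli's theorem (2000) states that the Brenier map is Lipschitz if the Hessian of the source potential is bounded above and that of the target potential is bounded below by a positive constant. It applies here in both directions. So $T$ is bi-Lipschitz, and $\nabla T$ is symmetric and positive definite almost everywhere.

Let $X=(u,Y)$ have the conditional law at $u$, and put $X'=(u',T(Y))$. Then $w_u=u'-u$ is deterministic and $w_z=T(Y)-Y$.

Each conditional law satisfies the Stein identity $\mathbb E[\nabla_zV\cdot\phi]=\mathbb E\operatorname{div}\phi$ for Lipschitz vector fields $\phi$. Constant fields give $\mathbb Ev_z=0$. The field $N(\mathrm{id}-T^{-1})$ at $u'$ and the field $N(T-\mathrm{id})$ at $u$ give
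$$\mathbb E[v_z\cdot Nw_z]=-\mathbb E\operatorname{tr}\big[N\big(\nabla T+(\nabla T)^{-1}-2I\big)\big]\le0.\tag{18}$$
Taking expectations in (17), we obtain $\mathbb E[w^\top K_\lambda^{-1}w]\le2\,\mathbb E\mathcal B_V(X',X)$.

*Step 3: comparison with the marginal.* The change of variables formula gives
$$F(u')-F(u)=\mathbb E[V(X')-V(X)]-\mathbb E\log\det\nabla T.$$
Also $\nabla F(u)=\mathbb E\nabla_uV(X)$, and $\mathbb E[\nabla_zV(X)\cdot w_z]=\mathbb E\operatorname{tr}(\nabla T-I)$ by the Stein identity. Therefore
$$\mathcal B_F(u',u)=\mathbb E\mathcal B_V(X',X)+\mathbb E\big[\operatorname{tr}(\nabla T-I)-\log\det\nabla T\big]\ge\mathbb E\mathcal B_V(X',X).\qquad∎$$

*Proof of Theorem 4.1.* Let $\mu^2<\infty$ be the right side. Let $V_0,V_1$ be the potentials of $P,Q$ and put $g=V_0-V_1$, so that $\nabla g=s_Q-s_P$.

Mollifying both potentials preserves $\mathcal V$ and, by Jensen's inequality, the bound $\nabla g^\top K_\lambda\nabla g\le\mu^2$. The mollified laws converge in total variation. So we may assume that $V_0$ and $V_1$ are smooth.

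For $\tau\in[0,1]$, let $P_\tau$ have potential $V_0-\tau g\in\mathcal V$. Let $e^{-F_\tau}$ be the density of $P_\tau^{\mathbb S}$. The function $F_\tau$ is $C^2$ by dominated convergence, and it is convex by Proposition 4.3. Put $G_\tau(u)=\mathbb E_{P_\tau}[g(X)\mid U^\top X=u]$.

By Cauchy–Schwarz,
$$(g(x')-g(x))^2\le\mu^2\,(x'-x)^\top K_\lambda^{-1}(x'-x).$$
The coupling of Proposition 4.3 therefore gives
$$\big(G_\tau(u')-G_\tau(u)\big)^2\le\mathbb E\big(g(X')-g(X)\big)^2\le2\mu^2\,\mathcal B_{F_\tau}(u',u).$$
For a test $f:\mathbb R^r\to[0,1]$,
$$\frac d{d\tau}\mathbb E_{P_\tau}f(U^\top X)=\operatorname{Cov}_{P_\tau}\big(g(X),f(U^\top X)\big)=\operatorname{Cov}_{P_\tau^{\mathbb S}}(G_\tau,f).$$
Apply Theorem 3.1 and integrate as in (13). ∎

### B.3 Optimality

Define
$$\mathcal C=\{(w,v)\in\mathbb R^d\times\mathbb S:\ \mathcal E(w,v)\le v\cdot w\},\qquad\mu_0^2=\max_{\mathcal C\setminus\{0\}}\frac{w^\top\Gamma w}{\mathcal E(w,v)}.$$
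By (14), the inequality defining $\mathcal C$ reads $\zeta^\top W^{-1}\zeta\le v\cdot\zeta$. It is strict for $v\ne0$ and $\zeta=Wv/2$. So $\mathcal C$ has nonempty interior in $\mathbb R^d\times\mathbb S$, and $\mu_0>0$.

*Proof of Theorem 4.5.* By Theorem 4.1 and (1), both suprema are at most $\mu_*^2$, and the second is at most the first. It remains to show that $\mu_*\le\mu_0$, and that the second supremum over constant score differences is at least $\mu_0^2$.

*Step 1: $\mu_*\le\mu_0$.* The S-lemma (see Pólik and Terlaky, 2007) states that if a quadratic form $q_1$ takes a positive value, and a quadratic form $q_0$ is nonnegative wherever $q_1\ge0$, then $q_0\ge\nu q_1$ for some $\nu\ge0$. Hence, on $\mathbb R^d\times\mathbb S$,
$$\mu_0^2\,\mathcal E-w^\top\Gamma w\ge\nu\,(v\cdot w-\mathcal E).$$
For $\mu>\mu_0$ and $k=\nu/\mu^2$, this says that
$$\mu^2\mathcal E_k\ge w^\top\Gamma w+(\mu^2-\mu_0^2)\,\mathcal E.$$
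So $\mathcal E_k$ is positive definite and $\lambda=1/(1+k)$ is admissible. For $\delta\in\Delta$ we have $\delta\cdot w\le\mu\sqrt{\mathcal E_k}$, and (16) gives $\delta^\top K_\lambda\delta\le\mu^2$. Now let $\mu\downarrow\mu_0$.

*Step 2: an extremal potential.* Fix $(w,v)\in\mathcal C\setminus\{0\}$. Put $y=v-Aw$ and $c=y^\top R^{-1}y$. Membership of $\mathcal C$ means that $c\le y\cdot w$. Define
$$V(x)=\tfrac12x^\top Ax+\frac1{2c}\big(y\cdot x-y\cdot w+c\big)_+^2,$$
omitting the last term if $y=0$. Since $yy^\top/c\preceq R$, we have $V\in\mathcal V$. Moreover
$$V(0)=0,\qquad\nabla V(0)=0,\qquad\nabla V(w)=v,\qquad V(w)=\tfrac12\mathcal E(w,v).$$

*Step 3: rescaling.* Fix $\delta\in\Delta$. Let $P_n$ have potential $n^2V(x/n)\in\mathcal V$, and let $Q_n\propto e^{\delta\cdot x}P_n$. Then $(P_n,Q_n)\in\mathcal P_\Delta$. Put
$$\Lambda_n(\theta)=n^{-2}\log\mathbb E_{P_n}e^{n\theta\cdot X}.$$
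By Laplace's method, $\Lambda_n$ converges pointwise to the Legendre transform $V^*$. These functions are convex and differentiable, so $\nabla\Lambda_n\to\nabla V^*$ locally uniformly (Rockafellar, 1970, Theorem 25.7).

Suppose that $D_\alpha(Q^{\mathbb S}\|P^{\mathbb S})\le\alpha\mu^2/2$ for all $\alpha>1$ and all pairs in $\mathcal P_\Delta$ with constant score difference. Since $v\in\mathbb S$, the variable $v\cdot X$ is a function of the release. Hölder's inequality for the projected laws, with $\beta=\alpha/(\alpha-1)$, gives
$$\log\mathbb E_{Q_n}e^{nv\cdot X}\le\frac{(\alpha-1)\mu^2}2+\frac1\beta\log\mathbb E_{P_n}e^{\beta nv\cdot X}.$$
For $\tau>0$, take $\alpha=1+n/\tau$, so that $\beta=1+\tau/n$. The inequality becomes
$$n\big[\Lambda_n(v+\delta/n)-\Lambda_n(v)-\Lambda_n(\delta/n)\big]\le\frac{\mu^2}{2\tau}+n\Big[\frac{\Lambda_n((1+\tau/n)v)}{1+\tau/n}-\Lambda_n(v)\Big].$$
Let $n\to\infty$. We have $\Lambda_n(0)=0$, $\nabla V^*(0)=0$, $\nabla V^*(v)=w$ and $v\cdot w-V^*(v)=V(w)$. Hence
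$$\delta\cdot w\le\frac{\mu^2}{2\tau}+\frac\tau2\,\mathcal E(w,v).$$
Optimising over $\tau>0$ and $\delta\in\Delta$ gives $w^\top\Gamma w\le\mu^2\mathcal E(w,v)$. Thus $\mu\ge\mu_0$. This proves the theorem, and also shows that $\mu_*=\mu_0$. ∎

*Proof of Proposition 4.6.* The cone $\mathcal C$ consists of the pairs $(\Sigma v,v)$ with $v\in\mathbb S$ and $\Sigma_-\preceq\Sigma\preceq\Sigma_+$. One inclusion is (15) for quadratic potentials. For the other, take $\Sigma=\Sigma_-+\zeta\zeta^\top/(v\cdot\zeta)$, or $\Sigma=\Sigma_-$ if $\zeta=0$.

Since $\delta^\top K^\Sigma\delta=\max_{0\ne v\in\mathbb S}(\delta^\top\Sigma v)^2/(v^\top\Sigma v)$, it follows that
$$\mu_{\rm G}^2=\max_{\mathcal C\setminus\{0\}}\frac{w^\top\Gamma w}{v\cdot w}.$$
So $\mu_{\rm G}=\mu_0$ if and only if some maximiser in the definition of $\mu_0$ satisfies $\mathcal E=v\cdot w$.

Suppose that a maximiser has $\mathcal E<v\cdot w$. Choose $\delta\in\Delta$ with $(\delta\cdot w)^2=w^\top\Gamma w$ at that point. The point is then a critical point of $(\delta\cdot w)^2/\mathcal E$ on $\mathbb R^d\times\mathbb S$, with positive value. Up to scaling, it is therefore the unique maximiser of $2\delta\cdot w-\mathcal E$. By (14), that maximiser is $\zeta=W\delta$, $v=v_\delta$, and there
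$$v\cdot w-\mathcal E=\delta^\top W(v_\delta-\delta).\tag{19}$$
So the right side of (19) must be positive.

In case (a), the right side of (19) is a positive multiple of
$$\delta^\top\Sigma_-(v_\delta-\delta)=-(v_\delta-\delta)^\top\Sigma_-(v_\delta-\delta)\le0.$$
Hence every maximiser has $\mathcal E=v\cdot w$, and $\mu_{\rm G}=\mu_0$. The same conclusion holds in case (b) when (19) is not positive.

If (19) is positive in case (b), the point $\zeta=W\delta$, $v=v_\delta$ lies in the interior of $\mathcal C$. Up to scaling it is the only maximiser of $(\delta\cdot w)^2/\mathcal E$ on $\mathbb R^d\times\mathbb S$. So $\mu_{\rm G}<\mu_0$, and $\mu_0^2=\delta^\top K_1\delta$ by (16) with $k=0$. ∎

### B.4 The illustrations

*Proof of Corollary 5.1.* Here $\lambda$ is admissible exactly when $\lambda>\lambda_0$. With $\Pi=UU^\top$, formula (5) simplifies to
$$K_\lambda=\Big(m-\frac{(1-\lambda)^2}{4\lambda}(M-m)\Big)^{-1}\Pi+\lambda\Big(\frac1m-\frac1M\Big)(I_d-\Pi).$$
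Theorem 4.1 gives the upper bound (6).

For the lower bound, take $\Gamma=\delta\delta^\top$ with $\|\Pi\delta\|=\Delta_\parallel$ and $\|(I_d-\Pi)\delta\|=\Delta_\perp$. Then $\mu_*^2$ equals (6), and a Gaussian pair attains it by Proposition 4.6(a). For $\Delta_\parallel=0$, use $\lambda_0(1/m-1/M)=(m^{-1/2}-M^{-1/2})^2$. ∎

*Proof of Corollary 5.2.* Replace each $\psi_i$ by a mollified Moreau envelope. The resulting laws converge in total variation by dominated convergence. So we may assume that $\psi=\sum_i\psi_i(x_i)$ is smooth and convex with bounded Hessian.

In the proof of Proposition 4.3, take the columns of $J$ along the withheld coordinate axes. Then $N$ is diagonal and $N'=0$. Passing from $V$ to $V+\psi$ can only increase the right side of (17). Indeed, $\mathcal B_{V+\psi}\ge\mathcal B_V$, and the additional contribution to $v_z\cdot Nw_z$ is a positive combination of the terms
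$$\big(\psi_i'(x_i')-\psi_i'(x_i)\big)(x_i'-x_i)\ge0.$$
So (17) holds for $V+\psi$. Steps 2 and 3 use only (17) and the fact that the Hessian is bounded above and below by positive constants. Hence Proposition 4.3 holds for $V+\psi$. The function $g=V_0-V_1$ is unchanged, and the proof of Theorem 4.1 applies as written. ∎
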